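\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\mathrm{poly}}

\title{Optimal Look-Ahead Recomputation for Softmax and Layer Normalization: Algorithms and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Look-ahead mixed-precision (LAMP) inference recomputes as few inputs of a nonlinearity as possible, subject to a bound on the condition number with respect to the remaining inputs.
Budzinskiy et al.\ solved this selection problem for softmax under the $\ell_1$ objective, and up to one extra index for RMS layer normalization under the componentwise objective.
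We treat both nonlinearities under the componentwise objective and the whole scale of $\ell_p$ objectives.
The componentwise and $\ell_\infty$ problems are solved exactly in $O(n\log n)$ operations.
A sorting rule with one scalar parameter needs at most one extra index for $p=2$ and at most five for $2<p<\infty$.
For every rational $p$, no extra index is needed once the threshold is relaxed by a fixed factor $1+\varepsilon$.
For softmax with an additive bias, we prove that the extra index at $p=2$ is unavoidable unless $\mathrm{P}=\mathrm{NP}$, that exact selection is hard for $2<p<\infty$, and that for $1<p<2$ it remains hard with $n^{1-\zeta}$ extra indices, for any $\zeta>0$.
\end{abstract}

\section{Introduction}
In a transformer, matrix products alternate with a few simple nonlinearities.
When a product is accumulated in low precision, the nonlinearity after it amplifies the rounding errors of some components much more than those of others.
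The LAMP framework of Budzinskiy et al.\ \cite{lamp}, which extends work on activation functions \cite{elarar}, turns this observation into a combinatorial problem.
One seeks the fewest components whose accurate recomputation brings a condition number below a threshold $\tau$.
The condition number is either componentwise or measured in an $\ell_p$ norm.

The main theoretical result of \cite{lamp} is that this problem is tractable for transformer nonlinearities.
Beyond entrywise activations, it is proved in two cases.
For root mean square (RMS) layer normalization and the componentwise objective, a greedy rule exceeds the optimum $\OPT$ by at most one index, provided $\OPT\le n-3$ \cite[Proposition~3.2]{lamp}.
For softmax and the $\ell_1$ objective, thresholding is optimal \cite[Proposition~3.3]{lamp}.
For componentwise softmax, the natural greedy rules miss the optimum by arbitrary margins \cite[Appendix~B]{lamp}, and no algorithm is given.
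The objectives with $p>1$ are formulated but not solved.

This article gives algorithms for the remaining cases and shows how far such algorithms can go.
The starting point is that both Jacobians are diagonal matrices with a rank-one correction, so the components interact through a single scalar.
Subsection~\ref{sec:contributions} lists the results.

\subsection{Condition numbers and subset selection}
The closest work after \cite{lamp} is its adaptation to online softmax \cite{lampattn}.
There, the probability mass shift is bounded by a sum of one term per index, and this bound is optimized greedily.
The operator-norm objectives of \cite{lamp} are not solved there.

Much is known about the \emph{full} softmax Jacobian, including its worst-case $\ell_p$ norms \cite{nair} and bounds on its singular values \cite{yudin}.
Emadi \cite{emadi} computes its $\ell_\infty\to\ell_1$ norm and notes that evaluating the formula is a partition-type problem.
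These works do not select columns.

For \emph{general} matrices, the $\ell_p$ operator norm is NP-hard to compute when $p\notin\{1,2,\infty\}$ \cite{ho}, and so is a column submatrix of prescribed size with the smallest spectral norm \cite{is}.
Neither result concerns matrices as special as the softmax Jacobian.

Several of our tools are classical.
We dualize one linear constraint in a separable problem and reduce to one nonconvex term, as in duality-gap estimates of Shapley--Folkman type \cite{ae,ub}.
Those estimates bound a loss in the objective value, whereas we need to bound a number of indices.
For $p=2$, our weights resemble the terms of a secular equation \cite{golub}.
The approximation scheme uses the enumeration and grouping familiar from knapsack problems \cite{kpp}.
The hard instances for $p\ne2$ have two competing values per coordinate, as do the extremals of the centering operator on $L^p$ \cite{pinelis}.

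\subsection{Contributions, limitations, and outlook}\label{sec:contributions}
The main results are Theorems~\ref{thm:main} and~\ref{thm:hard}.
Table~\ref{tab:summary} compares them with \cite{lamp}.

\begin{table}[ht]
\centering
\caption{Number of recomputations attainable in polynomial time.
For $2<p<\infty$, the algorithm meets the threshold up to a factor $1+\varepsilon$ in time polynomial in $\log(1/\varepsilon)$.
The last column refers to softmax with a bias and holds even with such a tolerance.}
\label{tab:summary}
\smallskip
\begin{tabular}{llll}
\toprule
Objective & In \cite{lamp} & Here & Impossible if $\mathrm{P}\ne\mathrm{NP}$\\
\midrule
componentwise, RMS & $\OPT+1$ & $\OPT$ & \\
componentwise, softmax & greedy rules fail & $\OPT$ & \\
$\ell_1$ & $\OPT$ (softmax) & & \\
$\ell_p$, $1<p<2$ & & & $\OPT+n^{1-\zeta}$\\
$\ell_2$ & & $\OPT+1$ & $\OPT$\\
$\ell_p$, $2<p<\infty$ & & $\OPT+5$ & $\OPT$\\
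$\ell_\infty$ & & $\OPT$ & \\
\bottomrule
\end{tabular}
\end{table}

\textbf{Exact componentwise selection:}
We remove the extra index and the restriction $\OPT\le n-3$ for RMS normalization, and we solve the componentwise softmax problem exactly.
Both take $O(n\log n)$ operations.

\textbf{A sorting rule for $p\ge2$:}
Each index receives a weight that depends on one multiplier, and the indices with the largest weights are recomputed.
The loss is bounded independently of $n$, $p$, and the input.

\textbf{A transition at $p=2$:}
Our guarantee for $\ell_2$ is the best possible in polynomial time.
Immediately below $p=2$, the unavoidable loss jumps from one index to $n^{1-\zeta}$.

\textbf{An approximation scheme:}
For fixed $p$ and $\varepsilon$, the threshold $(1+\varepsilon)\tau$ can be met with at most $\OPT$ recomputations in polynomial time.
The hardness results therefore concern thresholds that must be met to many digits.

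\textbf{Limitations:}
For $2<p<\infty$, the best additive constant lies between one and five, and we do not determine it.
The algorithms apply with or without a bias in softmax, but the hardness proofs use the bias.
We claim no hardness for bias-free softmax or for RMS normalization.
We work in the first-order error model of \cite{lamp} and report no experiments.
The algorithms for $1<p<\infty$ have not been designed for use inside an attention kernel.

\section{Selection under a rank-one coupling}\label{sec:theory}

\subsection{The LAMP problem}
Let $f:\R^n\to\R^n$ be applied to a vector $y$ computed in low precision, and let $J_f(y)$ be its Jacobian.
Put $K=J_f(y)\diag(y)$ and $M=\diag(f(y))^{-1}K$.
A vector $q\in\{0,1\}^n$ marks the recomputed components.
The objectives of \cite{lamp} are
\[
\kappa_c(q)=\|M(I-\diag(q))\|_\infty,\qquad
\kappa_p(q)=\frac{\|K(I-\diag(q))\|_p}{\|f(y)\|_p},
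\]
where matrix norms are $\ell_p\to\ell_p$ operator norms.
Given $\tau>0$ and one of these objectives $\kappa$, the LAMP problem is to attain
\begin{equation}\label{eq:lamp}
\OPT=\min\{\|q\|_0:\kappa(q)\le\tau\}.
\end{equation}

We work with the set $S=\{i:q_i=0\}$ of indices \emph{kept} in low precision.
Let $A=K/(\tau\|f(y)\|_p)$, or $A=M/\tau$ and $p=\infty$ in the componentwise case.
Let $A_S$ be $A$ with the columns outside $S$ set to zero.
We call $S$ \emph{feasible} if $\|A_S\|_p\le1$.
Subsets of feasible sets are feasible, and \eqref{eq:lamp} asks for a largest feasible set, which we denote by $S^*$.
In this section,
\begin{equation}\label{eq:form}
A=\diag(d)-ab^\top,\qquad a,b,d\in\R^n_+,\quad a\ne0 .
\end{equation}
For finite $p$, we also assume that $d_i=0$ whenever $b_i=0$.
We write $b(S)=\sum_{i\in S}b_i$ and $p'=p/(p-1)$, and $b_S$ is the restriction of $b$ to $S$.

In statements about polynomial time, $p$ is a fixed rational number and time is measured in bit operations.
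The vectors $a$, $\bar\tau b$, $\bar\tau d$ are rational, where $\bar\tau>0$ is a scale that can be computed to $N$ bits in time polynomial in $N$ and the input length.
For $p=2$, the number $\bar\tau^2$ is rational.

\subsection{Exact selection in the maximum norm}
Put $v_i=|d_i-a_ib_i|-a_ib_i$.
For a \emph{budget} $t\ge0$, define
\[
F(t)=\{i:a_it>1\},\qquad G(t)=\{i:a_it+v_i\le1\}.
\]
If $F(t)\subseteq G(t)$ and $b(F(t))\le t$, form $S(t)$ by starting from $F(t)$ and adding the other elements of $G(t)$ in increasing order of $b_i$, as long as the total stays at most $t$.

\begin{proposition}\label{prop:infty}
Let $p=\infty$.
Every set $S(t)$ is feasible.
For one of the at most $2n$ budgets $1/a_i$ and $(1-v_i)/a_i$, it is a largest feasible set.
This set can be found with $O(n\log n)$ arithmetic operations and comparisons.
\end{proposition}
\begin{proof}See Appendix~\ref{app:infty}.\end{proof}

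\subsection{Selection by sorting}
For $2\le p<\infty$ and $\lambda\in\R$, define
\[
h_i(x)=|a_i-d_ix|^p-a_i^p-|x|^p,\qquad
w_i(\lambda)=\sup_{x\in\R}\big(h_i(x)+\lambda b_ix\big)\in[0,\infty].
\]
For $p=2$ and $d_i<1$, the weight has the closed form $w_i(\lambda)=(\lambda b_i/2-a_id_i)^2/(1-d_i^2)$.
We call $S$ \emph{certified} if, for some $\lambda$,
\begin{equation}\label{eq:cert}
\sum_{i\in S}w_i(\lambda)\le\lambda-\|a\|_p^p .
\end{equation}
For given $\lambda$, a largest set satisfying \eqref{eq:cert} is found by sorting the weights.

\begin{proposition}\label{prop:cert}
Every certified set is feasible.
Conversely, let $S$ be feasible.
\begin{enumerate}
\item If $p=2$, then $S$ has a certified subset with at least $|S|-1$ elements.
\item If $2<p<\infty$ and no $d_i$ equals $1$, then $S$ has a certified subset with at least $|S|-5$ elements.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:cert}.\end{proof}

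An arbitrarily small increase of $\tau$ ensures that no $d_i$ equals $1$.
It remains to search over $\lambda$.

\begin{proposition}\label{prop:search}
For $p=2$, a feasible set with at least $|S^*|-1$ elements can be found in polynomial time.
For $2<p<\infty$ and $0<\varepsilon<1$, a set $S$ with $\|A_S\|_p\le1+\varepsilon$ and $|S|\ge|S^*|-5$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:search}.\end{proof}

\subsection{Selection with a relaxed threshold}
With a fixed tolerance, no index is lost, and the range $1<p<2$ becomes accessible too.

\begin{proposition}\label{prop:ptas}
Fix $1<p<\infty$ and $\varepsilon>0$.
A set $S$ with $\|A_S\|_p\le1+\varepsilon$ and $|S|\ge|S^*|$ can be found in polynomial time.
\end{proposition}
\begin{proof}See Appendix~\ref{app:ptas}.\end{proof}

\section{Application to transformer inference}\label{sec:llm}
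Changing the signs of rows or columns does not affect $\|A_S\|_p$.
We use this to bring both nonlinearities to the form \eqref{eq:form}.
The vectors below are given before $b$ and $d$ are divided by the scale $\bar\tau$.

\subsection{Layer normalization}
We allow a gain $\gamma\in\R^n$ and a regularizer $\epsilon_0\ge0$:
\[
f(y)=\sqrt n\,\frac{\diag(\gamma)y}{(\|y\|_2^2+\epsilon_0)^{1/2}},\qquad
\pi_i=\frac{y_i^2}{\|y\|_2^2+\epsilon_0}.
\]
The case in \cite{lamp} is $\gamma=\One$, $\epsilon_0=0$.
Differentiation gives $K=\diag(f(y))M$ with $M=I-\One\pi^\top$.
As in \cite{lamp}, this formula also defines $M$ when $f(y)$ has zero entries.
The componentwise objective thus has $a=d=\One$ and $b=\pi$.
In $\kappa_p$, the scalar factor of $f$ cancels, which leaves $a_i=d_i=|\gamma_iy_i|$ and $b=\pi$.

The componentwise optimum has a closed form.

\begin{proposition}\label{prop:rms}
Order the entries so that $y_1^2\le\dots\le y_n^2$.
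Some solution of the componentwise problem keeps a block $\{j,\dots,l\}$ of consecutive indices, possibly empty.
A block with $l>j$ is feasible if and only if $\pi_{j+1}+\dots+\pi_l-\pi_j\le\tau-1$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:rms}.\end{proof}

The greedy rule of \cite{lamp} considers only $j=1$.
For $y=(0,1,1,1,1)$ and $\tau=5/4$, it recomputes three entries, while two suffice.

\subsection{Attention and softmax}
Let $z=f(y)=\mathrm{softmax}(y+\beta)$, that is, $z_i=e^{y_i+\beta_i}/\sum_je^{y_j+\beta_j}$.
Here $y$ holds the key-query products and $\beta$ is an exactly known bias, such as a positional one \cite{alibi}.
The case in \cite{lamp} is $\beta=0$.
We have
\[
M=(I-\One z^\top)\diag(y),\qquad K=\diag(z)M .
\]
Put $u_i=z_i|y_i|$.
The componentwise objective has $a=\One$, $b=u$, $d=|y|$, and the $\ell_p$ objective has $a=z$, $b=d=u$.
The selection algorithm receives the numerical values of $y$ and $z$, which we take to be rational.

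\begin{theorem}\label{thm:main}
Let $f$ be RMS layer normalization or softmax, with or without gain, regularizer, or bias.
Let $p$ be rational and $0<\varepsilon<1$.
\begin{enumerate}
\item The componentwise and $\ell_\infty$ LAMP problems can be solved exactly in $O(n\log n)$ operations.
\item A vector $q$ with $\kappa_2(q)\le\tau$ and $\|q\|_0\le\OPT+1$ can be found in polynomial time.
\item For fixed $2<p<\infty$, a vector $q$ with $\kappa_p(q)\le(1+\varepsilon)\tau$ and $\|q\|_0\le\OPT+5$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$.
\item For fixed $1<p<\infty$ and fixed $\varepsilon$, a vector $q$ with $\kappa_p(q)\le(1+\varepsilon)\tau$ and $\|q\|_0\le\OPT$ can be found in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Propositions~\ref{prop:infty}, \ref{prop:search}, and~\ref{prop:ptas} to the vectors above, with $\bar\tau=\tau\|a\|_p$.
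In both $\ell_p$ cases, $b_i=0$ implies $d_i=0$.
\end{proof}

For componentwise softmax, the optimal rule first recomputes every index whose value $(1-2z_i)|y_i|$ exceeds a cutoff.
It then recomputes the largest of the remaining values $z_i|y_i|$.
The counterexamples in \cite{lamp} defeat each of these criteria alone, but not their combination with the best cutoff.

The losses in parts 2--4 cannot be removed.

\begin{theorem}\label{thm:hard}
Fix a rational $1<p<\infty$ and $0<\zeta<1$, and let $f$ be softmax with a bias.
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm running in time polynomial in the input length and $\log(1/\varepsilon)$ always returns $q$ with $\kappa_p(q)\le(1+\varepsilon)\tau$ and
\[
\|q\|_0\le\begin{cases}\OPT,&2\le p<\infty,\\ \OPT+n^{1-\zeta},&1<p<2.\end{cases}
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\appendix
\section{Proofs}
For finite $p$, an index with $b_i=0$ has a zero column and weight zero, so it can always be kept.
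In Appendices~\ref{app:cert}--\ref{app:ptas}, we select only among indices with $b_i>0$.
All rows still contribute to $\|a\|_p$.

\subsection{Proof of Proposition~\ref{prop:infty}}\label{app:infty}
The $i$th absolute row sum of $A_S$ is $a_ib(S)+v_i$ for $i\in S$ and $a_ib(S)$ for $i\notin S$.
Both expressions are nondecreasing in $b(S)$.
Hence $S$ is feasible if and only if
\[
F(t)\subseteq S\subseteq G(t)\quad\text{for some }t\ge b(S).
\]
For fixed $t$, such sets exist exactly when $S(t)$ is defined, and $S(t)$ is a largest one.
For fixed feasible $S$, each $i$ with $a_i>0$ imposes the upper bound $(1-v_i)/a_i$ or $1/a_i$ on $t$.
We may increase $t$ to the least of these bounds, so the listed budgets suffice.

Sort the budgets and process them in increasing order.
Each index enters $F$ at most once and leaves $G$ at most once.
Maintain $b(F)$, $|F|$, and $|F\setminus G|$.
Also maintain a balanced binary tree whose leaves are the indices sorted by $b_i$, and whose nodes store the number and the $b$-sum of their leaves in $G\setminus F$.
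An update costs $O(\log n)$, and one descent from the root gives $|S(t)|$.
Finally, construct $S(t)$ for the best budget.\qed

\subsection{Proof of Proposition~\ref{prop:cert}}\label{app:cert}
For $x$ supported on $S$,
\begin{equation}\label{eq:split}
\|Ax\|_p^p-\|x\|_p^p=
\begin{cases}
\sum_{i\in S}(d_i^p-1)|x_i|^p,&b^\top x=0,\\[2pt]
\|a\|_p^p+\sum_{i\in S}h_i(x_i),&b^\top x=1.
\end{cases}
\end{equation}
Suppose that \eqref{eq:cert} holds with $\delta\ge0$ added to its right-hand side.
The weights on $S$ are then finite, so $d_i\le1$ there, and the first expression in \eqref{eq:split} is nonpositive.
The second is at most $\|a\|_p^p-\lambda+\sum_Sw_i(\lambda)\le\delta$.
By homogeneity and H\"older's inequality,
\begin{equation}\label{eq:sound}
\|A_S\|_p^p\le1+\delta\|b\|_{p'}^p .
\end{equation}
Taking $\delta=0$ shows that certified sets are feasible.

Now let $S$ be feasible.
At most one $i\in S$ has $d_i>1$, since two such indices would support a nonzero $x$ with $b^\top x=0$, contradicting \eqref{eq:split}.
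Note also that the empty set is certified.

Let $p=2$.
Remove the index with $d_i>1$, if any, and suppose that the remaining set $T$ is nonempty.
The concave quadratic $\sum_Th_i(x_i)$ is at most $-\|a\|_2^2$ on the hyperplane $b^\top x=1$, so it attains a maximum there.
At that point, $h_i'(x_i)+\lambda b_i=0$ for a common $\lambda$.
By concavity, $w_i(\lambda)=h_i(x_i)+\lambda b_ix_i$.
Summing over $T$ gives \eqref{eq:cert} and proves part 1.

For $p>2$, the functions $h_i$ need not be concave.
The next lemma lets five indices compensate for this.

\begin{lemma}\label{lem:four}
Let $p>2$, $a,d\ge0$, and $h(x)=|a-dx|^p-a^p-|x|^p$.
Put $N(s)=-sh'(-s)-h(-s)$.
For all $s\ge0$,
\begin{align}
h(-s)-h(s)&\ge-2h'(0)s,\label{eq:odd}\\
h(-s)+4h(s/4)&\ge\frac{1+4^{1-p}}{p-1}\,N(s).\label{eq:four}
\end{align}
\end{lemma}
\begin{proof}
Write $m=p-1>1$, $v=ds$, and $\psi(t)=|t|^m\operatorname{sgn}t$.
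Inequality \eqref{eq:odd} reads $(a+v)^p-|a-v|^p-2pa^mv\ge0$.
The left-hand side and its derivative vanish at $v=0$.
Its second derivative $pm\big((a+v)^{m-1}-|a-v|^{m-1}\big)$ is nonnegative, which proves \eqref{eq:odd}.

Let $\Phi(s)$ be the left-hand side of \eqref{eq:four} minus the right-hand side.
The contributions of $-|x|^p$ cancel in $\Phi$.
We have $\Phi(0)=0$ and $N'(s)=sh''(-s)$, so
\[
\Phi'(s)=pd\,\big[(a-4^{-m}v)(a+v)^{m-1}-\psi(a-v/4)\big].
\]
It suffices to show that the bracket is nonnegative for $v>0$, and by homogeneity we take $v=1$.
For $a\ge1/4$, this follows from $a-4^{-m}\ge a-1/4$ and $a+1\ge a-1/4$.
For $0\le a<1/4$, we need
\[
(1/4-a)^m(1+a)^{1-m}\ge4^{-m}-a .
\]
The left-hand side is convex in $a$, being the perspective of $t\mapsto t^m$ at affine arguments.
At $a=0$, its value is $4^{-m}$ and its slope is $-4^{-m}(5m-1)$.
This slope is at least $-1$, because $4^m\ge5m-1$ for $m\ge1$: equality holds at $m=1$, and $4\ln4>5$.
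\end{proof}

\paragraph{Widths.}
Put $g_i(s)=h_i(s/b_i)$.
Both inequalities of Lemma~\ref{lem:four} are invariant under this rescaling.
The sign of $h_i''(x)$ is that of the quadratic $d_i^{4/(p-2)}(a_i-d_ix)^2-x^2$.
This gives three types of indices.
\begin{itemize}
\item[(I)] If $d_i<1$ and $a_id_i=0$, then $g_i$ is strictly concave.
\item[(II)] If $d_i<1$ and $a_id_i>0$, then $g_i$ is strictly convex on a bounded open interval containing $0$ and strictly concave on either side of it.
\item[(III)] If $d_i>1$, then $g_i$ is convex on $(-\infty,0]$.
\end{itemize}
The derivative of $g_i(-s)/s$ is $N_i(s)/s^2$, where $N_i(0)=0$ and $N_i'(s)=sg_i''(-s)$.
For type II, $g_i(-s)/s$ tends to $-\infty$ as $s\to\infty$.
It therefore increases on an interval $(0,\rho_i]$ and decreases on $[\rho_i,\infty)$, with $\rho_i$ finite.
For type III, it is nondecreasing, and we put $\rho_i=\infty$.
We call $\rho_i$ the \emph{width}.
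By \eqref{eq:four},
\begin{equation}\label{eq:width}
g_i(-4s)+4g_i(s)\ge0\qquad\text{for }0\le4s\le\rho_i .
\end{equation}

\paragraph{The multiplier.}
Let $W$ consist of the four widest indices of types II and III in $S$, or of all of them if there are fewer.
Then $T=S\setminus W$ has no index of type III, and we may assume $T\ne\emptyset$.
The function $\sum_Tw_i(\lambda)-\lambda$ is finite and convex.
It is coercive because $w_i(\lambda)\ge g_i(\pm2)\pm2\lambda$.
Let $\lambda$ be a minimizer, and put $L_i(s)=g_i(s)+\lambda s$.
By \eqref{eq:split} and the feasibility of $S$,
\begin{equation}\label{eq:primal}
\sum_{i\in S}L_i(s_i)\le\lambda-\|a\|_p^p\qquad\text{whenever }\sum_{i\in S}s_i=1 .
\end{equation}

For $i\in T$, the subdifferential $\partial w_i(\lambda)$ is the convex hull of the maximizers of $L_i$.
Either there is one maximizer, or $i$ has type II and there are two, $s_i^-<0<s_i^+$.
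Minimality gives $1\in\sum_T\partial w_i(\lambda)$.
Moving from left to right endpoints one index at a time, we find $s_i\in\partial w_i(\lambda)$ with $\sum_Ts_i=1$, all but at most one of which maximize $L_i$.
If all do, then \eqref{eq:primal} with zeros on $W$ certifies $T$.

Otherwise, let $k$ be the exception.
It has type II, so $|W|=4$ and all indices in $W'=W\cup\{k\}$ have width at least $\rho:=\rho_k$.
We will find numbers $s_j'$, $j\in W'$, with
\begin{equation}\label{eq:absorb}
\sum_{j\in W'}s_j'=s_k,\qquad L_j(s_j')\ge0\quad\text{for all }j\in W'.
\end{equation}
Inserting them into \eqref{eq:primal}, together with the maximizers on $T\setminus\{k\}$, certifies $S\setminus W'$ and proves part 2.

\paragraph{Proof of \eqref{eq:absorb}.}
By \eqref{eq:odd}, $0\ge L_k(-s_k^+)-L_k(s_k^+)\ge-2L_k'(0)s_k^+$, so $L_k'(0)\ge0$.
On $[0,s_k^+]$, the function $L_k$ is first convex and then concave, with $L_k(0)=0$ and $L_k(s_k^+)\ge0$.
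Hence $L_k\ge0$ on $[0,s_k^+]$.
The function $L_k(-s)/s$ is unimodal with peak at $\rho$, and it is nonnegative at $s=-s_k^-$.
Hence $L_k\ge0$ on the closed interval with endpoints $s_k^-$ and $-\rho$.

If $L_k(s_k)\ge0$, take $s_k'=s_k$ and zeros on $W$.
Otherwise, the preceding paragraph shows that $-\rho<s_k<0$.
Let $\theta$ be the largest number in $[0,\rho/4]$ such that all five functions $L_j$, $j\in W'$, are nonnegative on $[0,\theta]$.

If $\theta=\rho/4$, take $s_k'=-\rho$ and give each index of $W$ the value $(s_k+\rho)/4\in[0,\theta]$.

If $\theta<\rho/4$, some $j\in W'$ has $L_j(s)<0$ along a sequence $s\downarrow\theta$ with $4s\le\rho$.
For these $s$, \eqref{eq:width} gives $L_j(-4s)\ge-4L_j(s)>0$.
Since $L_j(-t)/t$ is nondecreasing on $(0,\rho]$, we get $L_j\ge0$ on $[-\rho,-4s]$, and by continuity on $[-\rho,-4\theta]$.
Take $s_j'=\min\{s_k,-4\theta\}$ and give each of the other four indices the value $(s_k-s_j')/4\in[0,\theta]$.\qed

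\subsection{Proof of Proposition~\ref{prop:search}}\label{app:search}
We use two standard facts \cite{bpr}.
Quantifiers can be eliminated from a first-order formula over the reals in time polynomial in the length of its rational coefficients, if its size and degree are bounded.
Real algebraic numbers of bounded degree can be compared, and approximated to $N$ bits, in polynomial time.

For $p=2$, the finite weights are quadratics with rational coefficients, except that an index with $d_i=1$ has weight $0$ at one point and $\infty$ elsewhere.
For $p>2$, replace $\bar\tau$ by a rational number in $[\bar\tau,(1+\varepsilon/3)\bar\tau]$ for which no $d_i$ equals $1$.
The set $S^*$ stays feasible.
In both cases, discard the indices with $d_i>1$, whose weights are infinite.

Since $p$ is a fixed rational, the condition $w_i(\lambda)\le w_j(\lambda)$ is given by a formula of bounded size and degree.
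We can therefore cut $\R$ into $O(n^2)$ points and intervals, on each of which the order of the weights is constant and known.
Some largest certified set is an initial segment of one of these orders.
This leaves $O(n^3)$ candidates $S$.
For each nonempty one, consider the convex function $\Psi(\lambda)=\sum_Sw_i(\lambda)-\lambda+\|a\|_p^p$.

For $p=2$, we decide exactly whether $\Psi$ takes a nonpositive value.

For $p>2$, the bound $w_i(\lambda)\ge\max\{0,\,h_i(2/b_i)+2\lambda\}$ shows that $\Psi(\lambda)\le0$ forces $0\le\lambda\le|h_i(2/b_i)|$ for each $i\in S$.
Write $\poly$ for a polynomial in the input length and $\log(1/\varepsilon)$.
This range has length at most $2^{\poly}$.
Since $1-d_i\ge2^{-\poly}$, the maximizers defining the weights, and hence the subgradients of $\Psi$, are bounded by $2^{\poly}$ on it.
Values and subgradients can be approximated to any precision, so bisection computes $\min\Psi$ on this range to within $\delta/2$ in time polynomial also in $\log(1/\delta)$.
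Choose $\delta>0$ with $\delta\|b\|_{p'}^p\le\varepsilon/3$, and accept $S$ if the estimate is at most $\delta/2$.
All certified candidates are accepted.
By \eqref{eq:sound}, accepted ones have norm at most $(1+\varepsilon/3)^2\le1+\varepsilon$ in the original scale.

Return the largest accepted candidate, or the empty set if there is none.
Proposition~\ref{prop:cert} gives its size.\qed

\subsection{Proof of Proposition~\ref{prop:ptas}}\label{app:ptas}
It suffices to achieve norm $1+O(\varepsilon)$ for small rational $\varepsilon$.
Constants in $O(\cdot)$ depend only on $p$, and those in $O_\varepsilon(\cdot)$ only on $p$ and $\varepsilon$.
Increase $\bar\tau$ slightly to make $A$ rational, and rescale $a$ and $b$ so that $1/2\le\|a\|_p\le1$.

\paragraph{Bounded factors.}
Suppose that $\|A_S\|_p\le2$.
For every index set $I$, the block with rows $I$ and columns $S\setminus I$ gives $\|a_I\|_p\|b_{S\setminus I}\|_{p'}\le2$.
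Let $j$ be a weighted median of the indices for the weights $a_i^p$, and use $I=\{i\le j\}$ and $I=\{i\ge j\}$.
Let $j'$ be a weighted median of $S$ for the weights $b_i^{p'}$, and use $I=\{i<j'\}$ and $I=\{i>j'\}$.
We obtain
\begin{equation}\label{eq:median}
\|b_{S\setminus\{j\}}\|_{p'}\le16,\qquad \|a_{\{i\ne j'\}}\|_p\,\|b_S\|_{p'}\le8 .
\end{equation}

\paragraph{A norm test.}
Given $S$ and $\theta\in[1,3/2]$, the following test accepts if $\|A_S\|_p\le\theta$ and rejects if $\|A_S\|_p\ge\theta+6\varepsilon$.
By \eqref{eq:median}, we may reject if two entries of $b_S$ exceed $16$.
Otherwise, round all entries of $b_S$ except a largest one, $b_j$, to multiples of $\varepsilon/n$.
This changes the norm by at most $\varepsilon$.
For the rounded matrix, maximize
\[
\sum_{i=1}^n\big(|d_ix_i-a_it|^p-(\theta+\varepsilon)^p|x_i|^p\big),\qquad t=b^\top x,
\]
over $x$ supported on $S$ with entries in $[-1,1]\cap(\varepsilon/n)\mathbb Z$.
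Once $x_j$ is fixed, the partial sums of $b_ix_i$ take polynomially many values.
We can thus enumerate $x_j$ and $t$, and find the maximum to within $\varepsilon/4$ by dynamic programming over these partial sums.
If $\|A_S\|_p\le\theta$, the maximum is at most $0$.
If $\|A_S\|_p\ge\theta+6\varepsilon$, round an extremal unit vector towards zero.
Its image has norm at least $(1-\varepsilon)(\theta+5\varepsilon)\ge\theta+2\varepsilon$, so the maximum is at least $\varepsilon$.

\paragraph{Candidates.}
Enumerate powers of two $B$.
One of polynomially many choices satisfies $B/2\le\max\{1,\|b_{S^*}\|_{p'}\}\le B$, and we analyze this choice.
Give index $i$ a rational \emph{mass} $m_i$ between $(Ba_i)^p+b_i^{p'}$ and twice that number.
By \eqref{eq:median}, the total mass of $S^*$ is $O(1)$ after at most two indices are omitted.

Let $0<\eta\le\varepsilon^{p'}$ be a constant chosen below, and call $i$ \emph{small} if $m_i\le\eta$.
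The set $H$ of non-small indices in $S^*$ has $O(1/\eta)$ elements, and $m(S^*\setminus H)=O(1)$.
A small $i\in S^*$ has $d_i\le1+a_ib_i\le1+\varepsilon$.
Discard the small indices with $d_i>1+\varepsilon$.
Group the others into $O(\varepsilon^{-3})$ classes by approximating
\[
\big(d_i,\ Ba_im_i^{-1/p},\ b_im_i^{-1/p'}\big)\in[0,2]^3
\]
to within $\varepsilon$ in each coordinate by a nonnegative point $(\hat d,\hat a,\hat b)\in\varepsilon\mathbb Z^3$.

A candidate consists of $O(1/\eta)$ non-small indices and, from each class, some number of its indices of least mass.
There are polynomially many candidates.
One of them, $S$, has non-small part $H$ and the same class counts as $S^*$.
Thus $|S|=|S^*|$, and in every class the mass of $S$ is at most that of $S^*$.
We show that $\|A_S\|_p\le1+O(\varepsilon)$.
The largest candidate that passes the norm test with this bound as $\theta$ then proves the proposition.

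\paragraph{Bounded extremal vectors.}
For $i\in(S\cup S^*)\setminus H$, replace $(d_i,a_i,b_i)$ by $(\hat d,\hat am_i^{1/p}/B,\hat bm_i^{1/p'})$.
This changes $d$ by at most $\varepsilon$ entrywise, $a$ by $O(\varepsilon/B)$ in $\ell_p$, and $b$ by $O(\varepsilon)$ in $\ell_{p'}$.
Since $b_S$ and $b_{S^*}$ have $\ell_{p'}$ norm $O(B)$, the norms of $A_S$ and $A_{S^*}$ change by $O(\varepsilon)$.
We keep the notation for the modified matrix.

We may assume that $\sigma=\|A_S\|_p\ge1+3\varepsilon$, so $\sigma-\hat d\ge\varepsilon$ in every class.
Let $x$ be an extremal unit vector supported on $S$.
Put $r=Ax/\sigma$ and $\psi(s)=|s|^{p-1}\operatorname{sgn}s$.
The Lagrange condition at $x$ gives, for $i\in S$,
\[
\sigma r_i=d_ix_i-a_it,\qquad\sigma\psi(x_i)=d_i\psi(r_i)-b_it',
\]
where $t=b^\top x=O(B)$ and $t'=a^\top\psi(r)=O(1)$.
Let $i\in S\setminus H$.
If $|r_i|\ge|x_i|$, the first equation gives $\varepsilon|x_i|\le a_i|t|$.
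Otherwise, the second gives $\varepsilon|x_i|^{p-1}\le b_i|t'|$.
In both cases, $\xi_i=x_im_i^{-1/p}=O_\varepsilon(1)$.

\paragraph{Transfer to $S^*$.}
Within one class, lay out the values $\xi_i$, $i\in S$, on intervals of lengths $m_i$.
Pad with the value $0$ up to the mass of $S^*$ in that class, and rearrange into a monotone step function.
Cut its domain into intervals of lengths $m_i$, $i\in S^*$, and let $\xi_i^*$ be a value taken on the $i$th interval.
These intervals have length at most $\eta$, so by monotonicity the two step functions are at $L^1$ distance $O_\varepsilon(\eta)$.
Hence the class sums $\sum m_i\phi(\xi_i)$ and $\sum m_i\phi(\xi_i^*)$ differ by $O_\varepsilon(\eta)$ for each of
\[
\phi(\xi)=|\xi|^p,\qquad\phi(\xi)=\hat b\xi,\qquad\phi(\xi)=|\hat d\xi-\hat at/B|^p-|\hat at/B|^p,
\]
since these functions vanish at $0$ and are $O_\varepsilon(1)$-Lipschitz on the range of the $\xi_i$.

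Put $x_i^*=m_i^{1/p}\xi_i^*$ on $S^*\setminus H$ and $x^*=x$ on $H$.
Summing over the classes gives
\[
\|x^*\|_p^p=1+O_\varepsilon(\eta),\quad b^\top x^*=t+O_\varepsilon(\eta),\quad\|\diag(d)x^*-at\|_p^p=\sigma^p+O_\varepsilon(\eta).
\]
Therefore $\sigma\le\|A_{S^*}\|_p+O_\varepsilon(\eta)$.
This is at most $1+O(\varepsilon)$ when $\eta$ is small enough in terms of $p$ and $\varepsilon$.\qed

\subsection{Proof of Proposition~\ref{prop:rms}}\label{app:rms}
The absolute row sums of $M_S$ are $\pi(S)+1-2\pi_i$ for $i\in S$ and $\pi(S)$ for $i\notin S$.
Replace a nonempty $S$ by the block of the same size that starts at $j=\min S$.
This preserves $\min_S\pi_i$ and does not increase $\pi(S)$, so it does not increase $\kappa_c$.
If $|S|\ge2$, then $\pi_j\le1/2$, and $\kappa_c=1+\pi(S)-2\pi_j$.\qed

\section{Normwise LAMP for softmax: Hard instances}\label{app:hard}
We prove Theorem~\ref{thm:hard} by reductions from the NP-complete problems \textsc{Subset Sum} and \textsc{Exact Cover} \cite{karp}.
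Each reduction constructs a positive probability vector $z$ and a vector $u\ge0$, both computable to $N$ bits in time polynomial in $N$ and the instance size.
They define
\[
A=(I-z\One^\top)\diag(u),\qquad(Ax)_i=s_i-z_it,\quad\text{where }s_i=u_ix_i,\ t=\textstyle\sum_is_i .
\]
Each also has a gap $2^{-\poly}\le\Delta\le1$: the relevant norms are at most $1$ or at least $1+\Delta$.

To obtain a rational LAMP instance, round $z$ and $u$ so that all norms move by at most $\Delta/8$, keeping $z$ a positive probability vector and $u\ge0$.
Put $y_i=u_i/z_i$, which corresponds to the bias $\beta_i=\log z_i-y_i$ and gives $K=A$.
Choose a rational $\tau$ with $\tau\|z\|_p\in[1+\Delta/8,1+\Delta/4]$, and let $\varepsilon=\Delta/4$.
Sets of norm at most $1$ then have $\kappa_p\le\tau$, and sets of norm at least $1+\Delta$ have $\kappa_p>(1+\varepsilon)\tau$.

\subsection{The Euclidean norm}
Here the difficulty comes from the single index with $d_i>1$ that Proposition~\ref{prop:cert} gives up.

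\begin{proposition}\label{prop:hard2}
Let $k_1,\dots,k_r\in\{0,\dots,k_*\}$, where $k_*\ge1$ is an integer and $r$ is sufficiently large.
There is an instance as above with $n=3r+2$ and the following properties.
If a subfamily of the $k_i$ sums to $k_*$, then $\|A_S\|_2\le1$ for some $S$ of size $2r+2$.
Otherwise, $\|A_S\|_2\ge1+\Delta$ for every $S$ of that size.
\end{proposition}
\begin{proof}
Put $\eta=(rk_*)^{-2}$, $\mu=r^{-2}$, and $h=r^{-3}$.
There are $3r$ \emph{ordinary} indices, each with a label $k_i$.
Of these, $2r$ are \emph{positive}, with labels $k_1,\dots,k_r,0,\dots,0$, and $r$ are \emph{negative}, with label $-k_*/r$.
Set $\varphi_i=\pm(1+\eta k_i)$ accordingly, and $z_i=\mu+h\varphi_i$.
Add an index $0$ with probability $z_0$, and a padding index with $u_i=0$ that carries the remaining probability.

Choose $z_0\in[1/4,3/4]$ so that
\[
(z_0-\mu)(z_0+\mu-\|z\|_2^2)=h^2 .
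\]
This is a cubic equation with rational coefficients.
As $r\to\infty$, its left-hand side tends uniformly to $z_0(2z_0-1)(1-z_0)$, which changes sign on the interval, so a root exists.
Put $\Omega=1/(z_0-\mu)\in[4/3,5]$.
Then $\|z\|_2^2=2\mu+1/\Omega-\Omega h^2$.
Define
\[
u_0^2=\frac{\Omega}{\Omega-1},\qquad u_i^2=\frac{\omega_i}{1+\omega_i},\qquad\omega_i=\frac{4\Omega}{(4r+\eta)(1+\varphi_i^2)}\quad(i\text{ ordinary}).
\]
If $x$ is supported on $R\cup\{0\}$, where $R$ is a set of ordinary indices, then
\[
Q:=\|x\|_2^2-\|Ax\|_2^2=\sum_{i\in R}\frac{s_i^2}{\omega_i}-\frac{s_0^2}{\Omega}+2t\,z^\top s-\|z\|_2^2t^2 .
\]

First let $|R|=2r+1$, $s_0=0$, and $s_i=\omega_i/\omega(R)$.
Since $\omega(R)=\Omega(2r+1)/(2r)+O(r^{-2})$,
\[
Q=\frac1{\omega(R)}-\frac1\Omega+O(h)=-\frac1{(2r+1)\Omega}+O(r^{-2})<0 .
\]
So $2r+1$ ordinary indices can never be kept.

Next let $|R|=2r$.
Substitute $s_i=\sqrt{\omega_i}\,\xi_i$ and $s_0=t-\sum_Rs_i$, with $\xi$ and $t$ free.
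Completing the square gives
\[
Q=\|\xi\|_2^2-\|V\xi\|_2^2+\Omega\Big(ht+\frac1\Omega\sum_{i\in R}\varphi_is_i\Big)^2,
\]
where $V$ is the $2\times2r$ matrix with columns $\sqrt{\omega_i/\Omega}\,(1,\varphi_i)^\top$.
Thus $R\cup\{0\}$ is feasible if and only if $\|V\|_2\le1$.
Each column has squared length $4/(4r+\eta)$, and the larger eigenvalue of $VV^\top$ is
\[
\|V\|_2^2=\frac{4r+2\|E\|_2}{4r+\eta},\qquad
E=\sum_{i\in R}\frac{(1-\varphi_i^2,\ 2\varphi_i)}{1+\varphi_i^2}=\big(-\eta k(R),\ r_+-r_-\big)+O(\eta/r).
\]
Here $r_+$ and $r_-$ count the positive and negative indices in $R$.

If a subfamily sums to $k_*$, complete it with zero labels to $r$ positive indices and add all negative ones.
Then $\|E\|_2\le\eta/2$, so $R\cup\{0\}$ together with the padding index is feasible.

Otherwise, every $R$ of size $2r$ has either $r_+\ne r_-$ or a nonzero integer $k(R)$.
So $\|E\|_2\ge3\eta/4$ and $\|V\|_2^2\ge1+\eta/(10r)$.
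Take a leading unit singular vector $\xi$ and the $t$ that annihilates the square, to get $Q\le-\eta/(10r)$.
Every $S$ of size $2r+2$ contains a set of one of the two kinds considered.
Both test vectors have $\|x\|_2\le\poly(r)$, which gives the gap $\Delta$.
\end{proof}

An instance of \textsc{Subset Sum} can be padded with zeros to make $r$ large.
An algorithm as in Theorem~\ref{thm:hard} would return $\|q\|_0\le r$ exactly when the instance is solvable.
This proves the case $p=2$.

\subsection{The other norms}
For $p\ne2$, we encode a binary choice in a function with two peaks of equal height at an adjustable distance.

\begin{lemma}\label{lem:peaks}
Let $p\in(1,\infty)\setminus\{2\}$ be rational.
There are constants $\lambda,D,C,\delta_0>0$ and $\varrho>2$, and Lipschitz functions $\alpha>0$, $c>1$, $s^0$, $s^1$, $W$ of $\delta\in[0,\delta_0]$, such that $L(s)=|s-\alpha|^p-c|s|^p+\lambda s$ satisfies
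\begin{gather}
L(s^0)=L(s^1)=W,\qquad s^1-s^0=D+\delta,\notag\\
L(s)\le W+C\delta^\varrho-C^{-1}\min\{1,|s-s^0|,|s-s^1|\}^2\quad\text{for all }s\in\R.\label{eq:peaks}
\end{gather}
Moreover, $s^1(0)>\alpha(0)=1$, and $s^0\equiv0$ if $p<2$.
At rational $\delta$, all these quantities can be computed to $N$ bits in polynomial time.
\end{lemma}
\begin{proof}
Write $m=p-1$.

\emph{The case $p<2$.}
As $m<1$, there is $\nu>1$ with $m(\nu+1)=1+\nu^m$.
Put $\lambda=p$, $D=\nu+1$, $s^0=0$, and $s^1=D+\delta$.
At $\delta=0$, take $\alpha=1$ and $c=(1+\nu^m)/D^m>1$.
Substitution gives
\[
L(0)=L(D)=1,\qquad L'(0)=L'(D)=0,\qquad L''(D)=pm(\nu^{m-1}-1)/D<0 .
\]
The $C^1$ function $L$ is convex on the bounded interval $\{s:|s|\ge c^{1/(2-p)}|s-1|\}$ and strictly concave on either side of it.
This interval contains $1$, so it lies strictly between $0$ and $D$.
Thus $0$ and $D$ are the only global maximizers.

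For small $\delta$, solve $L(s^1)-L(0)=0$ and $L'(s^1)/p=0$ for $(\alpha,c)$.
At $\delta=0$, the Jacobian determinant is
\[
\det\begin{pmatrix}-p(1+\nu^m)&-D^p\\-m\nu^{m-1}&-D^m\end{pmatrix}=mD^p(p-\nu^{m-1})>0,
\]
so the solution is analytic in $\delta$.
On a small fixed neighborhood of $s=0$, Taylor's theorem and Young's inequality give
\[
L(s)-L(0)\le O(\delta|s|+s^2)-|s|^p\le O(\delta^{p'})-s^2 .
\]
This is \eqref{eq:peaks} near $0$, with $\varrho=p'>2$.
Near $s^1$, it follows from $L''<0$.
Elsewhere it follows from continuity, since $L\to-\infty$ at infinity uniformly in small $\delta$.

\emph{The case $p>2$.}
Take $\alpha=1$ and $1<c\le2$.
Then $L''>0$ on a bounded open interval containing $0$, and $L''<0$ outside its closure.
The function $|s-1|^p-c|s|^p$ is not concave and tends to $-\infty$ superlinearly, so its concave envelope has a linear piece.
Hence, for some $\lambda$, the function $L$ has exactly two global maximizers $-w<0<v$.
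Neither lies in the closed interval of convexity, so $L''<0$ at both.

We claim that $v>1$ when $c$ is close to $1$.
If $v\le1$, then $L'(v)=0$ gives $0\le\lambda\le3p$, so $\max L\le1+3p$.
But $L(-s)\ge(1+s)^p-cs^p-3ps$, and this exceeds $1+3p$ for a large fixed $s$ and all $c$ close to $1$.
Fix such a $c$ and its $\lambda=p(cv^m-(v-1)^m)>0$.

Now vary $(\alpha,c)$ with $\lambda$ fixed.
The two local maximizers move analytically.
Subtracting their stationarity equations gives
\[
P:=(w+\alpha)^m+(v-\alpha)^m=c(w^m+v^m).
\]
The height difference $L(v)-L(-w)$ has partial derivatives $-pP$ in $\alpha$ and $w^p-v^p$ in $c$.
So the heights stay equal along a curve $\alpha(c)$ with $\alpha'=(w^p-v^p)/(pP)$.
The two expressions for $P$ yield
\[
-\frac vp<\alpha'<\frac{w^p}{p(w+\alpha)^m}.
\]
Along this curve, the derivative in $c$ of $L'(s)/p$ at fixed $s$ equals
\[
-m(v-\alpha)^{m-1}\alpha'-v^m<0\ \text{ at }s=v,\qquad
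w^m-m(w+\alpha)^{m-1}\alpha'>0\ \text{ at }s=-w.
\]
Since $L''<0$ at both points, $v$ and $w$ both have negative derivative in $c$.
We may therefore parametrize the curve by $v+w=D+\delta$, where $D$ is the initial distance, and put $s^0=-w$, $s^1=v$.
Nondegeneracy and continuity give \eqref{eq:peaks} even without the term $C\delta^\varrho$.

\emph{Computability.}
In both cases, all conditions are semialgebraic over $\mathbb Q$, so the constants can be taken algebraic.
On a small interval, each function is then defined by one fixed first-order formula.
The facts quoted in Appendix~\ref{app:search} give polynomial-time evaluation.
\end{proof}

\begin{proposition}\label{prop:hardp}
Let $p\in(1,\infty)\setminus\{2\}$ be rational.
Consider an instance of \textsc{Exact Cover} with $r$ sets, and an integer $R\ge1$ given in unary, with $R=1$ if $p>2$.
There is an instance as above with $n=O(rR)$ and the following properties.
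If there is no exact cover, then $\|A\|_p\le1$.
If there is one, then $\|A_S\|_p\ge1+\Delta$ whenever $S$ omits fewer than $R$ indices.
\end{proposition}
\begin{proof}
\emph{Active indices.}
Let the ground set be $\{0,\dots,g-1\}$, and put $n_1=\Lambda rR$ for a large integer constant $\Lambda$.
Take $R$ indices for each of the $r$ sets, and $n_1+R$ \emph{blank} indices representing the empty set.
These are the $n_0=n_1+(r+1)R$ \emph{active} indices.
An index representing a set $X$ gets the label $k_i=\sum_{j\in X}(n_0+1)^j$.
Put $k_*=\sum_{j<g}(n_0+1)^j$.
No carries occur, so a set $I$ of active indices has $k(I)=k_*$ if and only if it represents an exact cover.

Since $\varrho>2$, we can choose a rational $\eta\ge2^{-\poly}$ with
\[
\eta n_0k_*\le\min\{1,\delta_0,D/2\},\qquad Cn_0(\eta k_*)^\varrho\le\chi/2,\quad\text{where }\chi=\frac{\eta^2}{Cn_0^2}.
\]
Let $\alpha_i,c_i,s_i^0,s_i^1,W_i,L_i$ be given by Lemma~\ref{lem:peaks} at $\delta=\eta k_i$.
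With sums over the active indices, define
\[
Z=\sum_is_i^0+n_1D+\eta k_*,\qquad P_1=Z-\sum_i\alpha_i,\qquad P_p=\lambda Z-\sum_iW_i+\frac\chi2 .
\]

\emph{Padding indices.}
In terms of the values at $\delta=0$,
\[
P_1=n_1(s^1-1)+O(rR),\qquad P_p=n_1\big(c(s^1)^p-(s^1-1)^p\big)+O(rR),
\]
with constants independent of $\Lambda$.
Both leading coefficients are positive, so $P_1$ and $P_p$ are positive and of order $n_1$ for large $\Lambda$.
Choose $J=O(n_1)$, $J\ge2$, with $P_1^p/J^{p-1}\le P_p/2$.
Consider $J$ positive numbers with sum $P_1$, of which $J-1$ are equal.
As the remaining one grows from $P_1/J$ to $P_1/2$, the sum of $p$th powers grows convexly from at most $P_p/2$ to at least $(P_1/2)^p>P_p$.
Bisection finds the point where it equals $P_p$.
These $J$ numbers are the values $\alpha_i$ of the padding indices.

Set $z_i=\alpha_i/Z$ for all indices, which defines a positive probability vector.
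Set $u_i=c_i^{-1/p}<1$ on active indices and $u_i=0$ on padding indices.

\emph{The norm.}
It suffices to consider $x$ supported on the active indices.
If $t=0$, then $\|Ax\|_p\le\|x\|_p$.
Otherwise, scale $x$ so that $t=Z$.
Then
\begin{equation}\label{eq:value}
\|Ax\|_p^p-\|x\|_p^p=\sum_i\big(|s_i-\alpha_i|^p-c_i|s_i|^p\big)+P_p=\sum_i\big(L_i(s_i)-W_i\big)+\frac\chi2 .
\end{equation}
For a set $I$ of active indices, let $s^I$ have entries $s_i^1$ on $I$ and $s_i^0$ on the other active indices.
Its sum is
\begin{equation}\label{eq:sum}
Z+(|I|-n_1)D+\eta\big(k(I)-k_*\big).
\end{equation}

Suppose that there is no exact cover.
Then \eqref{eq:sum} differs from $Z$ by at least $\eta$ if $|I|=n_1$, and by at least $D/2\ge\eta$ otherwise.
So every $s$ with sum $Z$ has an entry at distance at least $\eta/n_0$ from both $s_i^0$ and $s_i^1$.
By \eqref{eq:peaks}, the quantity \eqref{eq:value} is at most $\chi/2-\chi+\chi/2=0$.
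Thus $\|A\|_p\le1$.

Suppose that there is an exact cover and that $S$ omits fewer than $R$ indices.
Then $S$ contains a copy of every set and at least $n_1$ blanks.
Choose $I\subseteq S$ consisting of the cover and enough blanks to have $|I|=n_1$.
The vector $s^I$ has sum $Z$.
It is supported on $S$, because $s_i^0=0$ when $p<2$, and $S$ omits nothing when $p>2$.
For this vector, \eqref{eq:value} equals $\chi/2$ and $\|x\|_p^p=O(n_0)$, which gives the gap $\Delta$.
\end{proof}

For $p>2$, an algorithm as in Theorem~\ref{thm:hard} would return $q=0$ exactly when there is no exact cover.
For $p<2$, write $n\le C_1rR$ with an integer $C_1\ge2$, and take $R=(C_1r)^{\lceil1/\zeta\rceil}$.
Then $n\le R^{1+\zeta}$, so $n^{1-\zeta}<R$.
The algorithm would return $\|q\|_0<R$ exactly when there is no exact cover.
In both cases $\mathrm{P}=\mathrm{NP}$, which completes the proof of Theorem~\ref{thm:hard}.\qed

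\end{document}
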